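# When Diagonal Scaling Needs No Safeguard: Drift in Underdetermined Nonlinear Least-Squares Problems With Application to Planar Robot Arms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Diagonal quasi-Newton algorithms are applied to least-squares problems with $m$ residuals and $n>m$ unknowns, where the iterates can drift along the solution set. We ask when diagonal structure and the Armijo condition control this drift, with no bounds on the positive diagonal entries. For linear residuals of full row rank without zero columns, all such iterations are bounded if and only if every maximal minor is nonzero. For analytic residuals, we cap each step by a multiple of the residual norm. We assume that $m\ge2$ and that, at the zeros, the Jacobian has rank $m$ and any $m-1$ of its columns are independent. Then all zeros are stable, with drift bounded by a power of the residual, if and only if no subsystem obtained by locking variables has a curve of singular zeros. For a planar arm with capped steps and a target away from the base, a solution is stable exactly when the joints and the tip occupy distinct points.

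**INDEX TERMS** Nonlinear least squares, diagonal updating, Armijo condition, weighted pseudoinverse, self-motion, robotic motion control.

## I. INTRODUCTION

This article concerns the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\tfrac12\|r(x)\|^2, \tag{1}$$

where $r:\mathbb R^n\to\mathbb R^m$ is real analytic and $n\ge m$. With $J$ the Jacobian of $r$, the gradient and Hessian are

$$g=J^Tr,\qquad \nabla^2f=J^TJ+\sum_{i=1}^m r^i\nabla^2r^i. \tag{2}$$

Diagonal Hessian approximations are attractive because of their low cost [1]–[4]. Yahaya *et al.* [1] propose a weighted diagonal update for (1) and aim at a convergence theory without safeguards. Their analysis assumes strong convexity. Their application, however, is a planar arm with three joints and two residuals. Its solutions form a curve, and the joints could keep moving along that curve while the tracking error tends to zero. This suggests a question: *does diagonal structure itself prevent such drift, whatever positive entries an update produces?*

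Three lines of work come closest.

- For linear residuals with matrix $A$ of full row rank, Dikin, Stewart and Todd [5]–[7] bound $DA^T(ADA^T)^{-1}$ uniformly over positive diagonal $D$. This controls the limit of descent with a *fixed* scaling.
- The bound of Güntürk and Thao [8] for relaxed projections controls the path length on linear problems when *one* coordinate moves at a time, with relaxation parameters bounded away from $0$ and $2$. Related displacement bounds appear in [9], [10].
- For analytic objectives, Absil, Mahony and Andrews [11] obtain convergence of bounded descent sequences from the Łojasiewicz inequality. They need an angle condition, which unbounded diagonals violate.

The first two results need no condition on the minors of $A$. We show that such a condition is necessary once the scaling varies and coordinates move together. The drift studied here occurs at a fixed target, so it differs from the drift of pseudoinverse control around closed paths [12].

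The contributions are as follows.

1) For capped steps, and under the rank conditions in the abstract, we show that singular self-motions are the only obstruction to stability. In their absence the drift obeys a Hölder bound (Theorems 1 and 2).
2) For linear problems of full row rank without zero columns, we determine exactly when the Dikin–Stewart–Todd bound extends to varying weights. No cap is needed (Theorem 3).
3) For capped steps and a target away from the base, we classify the stable solutions of every planar arm. For three links we find the best drift exponent at each stable nonsingular solution (Theorem 4).

Section II states the iteration, Section III analyzes it, and Section IV treats linear problems and robot arms. Norms are Euclidean. For an index set $I$, $x^I$ is a subvector and $J_I$ is a column submatrix. Unless stated otherwise, a *minor* is an $m\times m$ minor. The letters $c,C$ denote positive constants that may change from line to line but do not depend on the iterates.

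## II. STATEMENT OF THE ALGORITHM CLASS

Fix $\varsigma\in(0,1)$ and $\Lambda>0$. Write $r_k,f_k,g_k$ for values at $x_k$.

**Algorithm 1** Diagonal descent without safeguards

**Step 1:** Choose any positive diagonal $D_k$ such that $s_k=-D_kg_k$ satisfies

$$f(x_k+s_k)\le f_k+\varsigma g_k^Ts_k. \tag{3}$$

**Step 2:** Set $x_{k+1}=x_k+s_k$ and repeat.

A finite or infinite sequence so generated is a *run*. It is *capped* if

$$\|s_k\|\le\Lambda\|r_k\|\quad\text{for all }k. \tag{4}$$

The algorithm of [1], with the positivity fallback in its Remark 2, generates runs. It does not impose (4), but (4) can be added to its backtracking test without altering the diagonal update.

Since $g_k^is_k^i\le0$ for each $i$, every run satisfies

$$\varsigma\sum_{k=p}^{q-1}\sum_{i=1}^n|g_k^i|\,|s_k^i|\le f_p-f_q. \tag{5}$$

*Definition 1:* A zero $x^*$ of $r$ is *stable* if, for every $\varepsilon>0$, all capped runs starting sufficiently near $x^*$ stay within $\varepsilon$ of it. It has *drift exponent* $\beta>0$ if there is a $C$ such that all capped runs starting sufficiently near $x^*$ satisfy

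$$\|x_l-x_k\|\le C\|r_k\|^\beta\qquad(l\ge k). \tag{6}$$

Inequality (6) implies stability, and it implies convergence whenever $r_k\to0$. Arbitrary diagonals can stall, so $r_k\to0$ is not automatic.

*Definition 2:* A *singular self-motion* is a nonconstant analytic curve $\Gamma$ of zeros of $r$, defined on an open interval, with the following property. For some index set $I$, the coordinates outside $I$ are constant on $\Gamma$, and $\operatorname{rank}J_I<m$ on $\Gamma$.

The full Jacobian may have rank $m$ along such a curve.

*Remark 1:* Suppose a finite sequence is generated with diagonal $D_k\succeq0$ and satisfies (3) and (4) strictly. Adding a small positive number to all diagonal entries gives a capped run with the same start, as close to that sequence as desired. We may therefore lock variables in finite constructions.

## III. CONVERGENCE ANALYSIS

Let $x^*$ be a zero of $r$.

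*Assumption 1: $m\ge2$, and any $m-1$ columns of $J(x^*)$ are linearly independent.*

*Assumption 2: Some neighborhood of $x^*$ contains no singular self-motion.*

The first lemma bounds displacement by decrease, in the spirit of the projection estimates in [8]–[10].

*Lemma 1: Let $U$ be a closed coordinate cube or $\mathbb R^n$, and let $g$ be $L$-Lipschitz on $U$. Let $x_p,\dots,x_q$ be a run in $U$ with $\|x_q-x_p\|\ge R>0$, and put*

$$S=\{i:|g_p^i|\le2LR\}.$$

*Suppose the principal submatrix of $\nabla^2f$ indexed by $S$ has all eigenvalues at least $\mu\in(0,L]$ on $U$. Then $f_p-f_q\ge cR^2$, where $c$ depends only on $n,L,\mu,\varsigma$.*

*Proof:* Let $K=16\sqrt nL/\mu$. The sets $I_j=\{i:|g_p^i|\le2LRK^{-j}\}$ decrease, so $I_j=I_{j+1}=:I$ for some $0\le j\le n$. With $t=RK^{-j}$, we have

$$\|g_p^I\|\le\mu t/8,\qquad |g_p^i|>2Lt\quad(i\notin I).$$

Suppose that $f_p-f_q<\varsigma\mu t^2/32$. Let $l$ be the first index with $\|x_l-x_p\|\ge t$. Write $x_l-x_p=a+b$, with $a$ supported on $I$ and $b$ on its complement.

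For $p\le k<l$ and $i\notin I$, we have $|g_k^i|\ge|g_p^i|/2$. Hence (5) gives

$$\sum_{i\notin I}|g_p^i||b^i|\le\frac{\mu t^2}{16},\qquad \|b\|\le\frac{\mu t}{32L},\qquad \|a\|\ge\frac{31t}{32}.$$

Expanding $f$ from $x_p$ to $x_p+a\in U$, and from there to $x_l$, yields

$$f_l-f_p\ge\mu\|a\|\Big(\frac{\|a\|}2-\frac t8-\frac t{32}\Big)-\frac{\mu t^2}{16}-\frac{\mu t^2}{2048}>0.$$

This contradicts descent. Thus $c=\varsigma\mu K^{-2n}/32$ works. □

In Lemmas 2–5, Assumption 1 holds and $U$ is a small closed cube centered at $x^*$. By (2), we can choose $U$ and $\sigma>0$ so that, for $|T|\le m-1$, the smallest singular value of $J_T$ is at least $\sigma$ on $U$ and the corresponding Hessian block has eigenvalues at least $\sigma^2/2$. Lemma 1 then applies whenever $|S|\le m-1$.

*Lemma 2: If every $m\times m$ submatrix of $J$ has smallest singular value at least $\sigma$ on $U$, then capped runs in $U$ satisfy (6) with $\beta=1$.*

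*Proof:* Suppose $r_p\ne0$, and put $R=\sigma\|r_p\|/(4L\sqrt m)$. Any $m$ entries of $g_p$ have norm at least $\sigma\|r_p\|$, so $|S|\le m-1$.

Let $q$ be the first later index, if any, with $\|x_q-x_p\|\ge R$. All iterates up to $q$ lie within $R+\Lambda\|r_p\|$ of $x_p$, and Lemma 1 gives $\|r_q\|^2\le(1-c)\|r_p\|^2$. Restart at $q$ and sum the geometric series. □

When minors vanish, we first show that turning the residual requires a definite decrease of $f$.

*Lemma 3: There is $c_1\in(0,1)$ with the following property. Let $0<\eta\le1$ and $0<\rho\le c_1\eta^2$. Let $x_a,\dots,x_b$ be a capped run in $U$ with*

$$\rho/2\le\|r_k\|\le\rho,\qquad \|x_k-x_a\|\le c_1\eta,\qquad f_a-f_b\le c_1\eta^2\rho^2.$$

*Then $\|r_k-r_a\|<\eta\rho$ for all $k$.*

*Proof:* Put $R=\eta\rho$. All other constants in this proof are independent of $c_1$. Descent, Taylor's formula, (4) and (5) give

$$\|r_{k+1}-r_k\|^2\le-2r_k^T(r_{k+1}-r_k)\le-2g_k^Ts_k+C\rho^3\le Cc_1R^2. \tag{7}$$

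Also,

$$0\le\|r_a\|-\|r_k\|\le2(f_a-f_b)/\rho\le2c_1R. \tag{8}$$

For $|T|=m-1$, let $\ell_T$ be the line $\ker J_T(x_a)^T$. Let $Y$ be the set of points of norm $\|r_a\|$ on these lines. It has at most $P=2\binom n{m-1}$ elements.

Suppose that $\|r_q-r_a\|\ge R$ for some $q$. The numbers $\|y-r_a\|$, $y\in Y$, miss an open subinterval of $[0,R/2]$ of length $R/(2P+2)$. If $c_1$ is small, (7) shows that $\|r_p-r_a\|$ lies in the middle half of this subinterval for some $p<q$. Therefore

$$\operatorname{dist}(r_p,Y)\ge2\xi R,\qquad \|r_q-r_p\|\ge R/2,\qquad \xi:=\frac1{16P+16}.$$

By (8), for small $c_1$, both points of $\ell_T$ with norm $\|r_p\|$ are at least $\xi R$ from $r_p$. Hence $\operatorname{dist}(r_p,\ell_T)\ge\xi R/\sqrt2$, and

$$\|g_p^T\|=\|J_T(x_p)^Tr_p\|\ge\sigma\xi R/\sqrt2-Cc_1R\ge\sigma\xi R/2,$$

where $g_p^T$ here means the subvector indexed by $T$. This holds for every $T$ with $|T|=m-1$. Moreover, $\|x_q-x_p\|\ge R/C$ because $r$ is Lipschitz.

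Lemma 1 therefore applies at $p$, with radius a small fixed multiple of $R$. It gives $f_p-f_q\ge cR^2$, which is impossible if $c_1<c$. □

*Lemma 4: There are $\eta_*>0$ and $C$ with the following property. Let $0<\eta\le\eta_*$ and $0<\rho\le\eta^3$. Consider a finite capped run in $U$ that lies in a ball of radius $\eta^2$ and has $\rho/2\le\|r_k\|\le\rho$. Its indices split into at most $C\eta^{-2}$ intervals, and for each interval $[p,q]$ there is a set $I$ such that:*

1) *every minor of $J_I(x_p)$ has modulus less than $\eta$;*
2) *$\|(x_k-x_p)^{I^c}\|\le C\rho$ for $p\le k\le q$.*

*Proof:* Put $\eta'=\kappa\eta$, with a small constant $\kappa$ chosen below. Divide $[\rho^2/8,\rho^2/2]$ into at most $C\eta^{-2}$ parts of length at most $c_1\eta'^2\rho^2$. Group the indices according to the part containing $f_k$. Each group is an interval $[p,q]$, since $f_k$ is monotone.

For $\eta_*$ small in terms of $\kappa$, Lemma 3 applies to each group with parameter $\eta'$. It gives $\|g_k-g_p\|\le C_0\eta'\rho$, with $C_0$ independent of $\kappa$. Set

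$$I=\{i:|g_p^i|\le2C_0\eta'\rho\}.$$

Each $m\times m$ submatrix of $J_I(x_p)$ has a singular value at most $4\sqrt mC_0\eta'$. This proves 1) for small $\kappa$. For $i\notin I$, we have $|g_k^i|\ge C_0\eta'\rho$ throughout the group, so (5) proves 2). □

We use three standard facts about globally subanalytic sets [13]:

- The class is closed under first-order definitions.
- An infinite set in the class contains a nonconstant analytic arc.
- A function of one variable with graph in the class that tends to $0$ as $\varepsilon\downarrow0$ is $O(\varepsilon^\omega)$ for some $\omega>0$.

*Lemma 5: Suppose $U$ contains no singular self-motion. Let $E_I(y,\varepsilon)$ be the set of $x\in U$ at which $\|r(x)\|$, $\|x^{I^c}-y\|$ and the moduli of all minors of $J_I(x)$ are at most $\varepsilon$. There are $C$ and $\omega\in(0,1]$, independent of $I,y,\varepsilon$, such that every connected subset of $E_I(y,\varepsilon)$ has diameter at most $C\varepsilon^\omega$.*

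*Proof:* Fix $I$. Each $E_I(y,0)$ is finite, since an analytic arc in it would be a singular self-motion. Let $\varphi(\varepsilon)$ be the supremum, over $y$ and $i$, of the lengths of intervals contained in the $i$th coordinate projection of $E_I(y,\varepsilon)$. This function is globally subanalytic.

Suppose that $\varphi(\varepsilon)\not\to0$. Along a sequence $\varepsilon_j\to0$, we may assume that $y_j\to y$, that $i$ is fixed, and that the intervals converge to a nondegenerate interval. By compactness, every interior point of that interval is the $i$th coordinate of a point of $E_I(y,0)$. This contradicts finiteness.

Thus $\varphi(\varepsilon)\le C\varepsilon^\omega$. Coordinate projections of connected sets are intervals, and there are finitely many $I$. □

*Theorem 1: Under Assumptions 1 and 2, $x^*$ has a positive drift exponent. If all minors of $J(x^*)$ are nonzero, it has exponent $1$. Otherwise, it has no exponent greater than $1/2$.*

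*Proof:* Choose $U$ without singular self-motions.

*Step 1: one residual level.* Consider a finite capped run in $U$ with $\rho/2\le\|r_k\|\le\rho$, where $\rho$ is small. Put

$$M=\binom nm,\qquad N=5/\omega,\qquad \eta_j=\rho^{N^{j-M-1}}\quad(0\le j\le M+1).$$

Then $\eta_{j+1}=\eta_j^N$ and $\eta_{M+1}=\rho$.

Let $j\le M$ be the largest integer such that, at some iterate $\bar x$, at least $j$ minors have modulus at least $2\eta_j$. The value $j=0$ always qualifies. Mark $j$ such minors and write $\eta=\eta_j$.

Take the maximal stretch of consecutive iterates that contains $\bar x$ and stays within $\eta^2$ of it. On this stretch, the marked minors have modulus at least $\eta\ge2\eta^N$. By maximality of $j$, all other minors have modulus less than $2\eta^N$ there.

Since $\rho\le\eta^N$, Lemma 4 applies to the stretch. On each of its intervals, $J_I$ contains no marked minor. Steps have length at most $\Lambda\rho$, so the polygon through the iterates of that interval lies in $E_I(x_p^{I^c},C\eta^N)$. By Lemma 5, its diameter is at most $C\eta^5$. Including the connecting steps, the stretch has diameter at most

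$$C\eta^{-2}(\eta^5+\Lambda\rho)\le C\eta^3.$$

For small $\rho$, we have $C\eta^3+\Lambda\rho<\eta^2$. Any iterate adjacent to the stretch would then also lie within $\eta^2$ of $\bar x$. Hence the stretch is the whole run, and its diameter is at most

$$2\eta_0^2=2\rho^\beta,\qquad \beta=2N^{-M-1}.$$

*Step 2: summation.* Consider a capped run in $U$ with $\|r_k\|$ small and positive. Group the iterates from $k$ to $l$ by the levels $\rho_j=2^{-j}\|r_k\|$. A run that reaches a zero stays there, so

$$\|x_l-x_k\|\le\sum_{j\ge0}(2\rho_j^\beta+\Lambda\rho_j)\le C\|r_k\|^\beta.$$

This bound and (4) show that a run starting sufficiently near $x^*$ has no first exit from $U$. If all minors are nonzero, shrink $U$ and $\sigma$ and use Lemma 2 in the same way.

*Step 3: the upper bound on the exponent.* Suppose $J(x^*)v=0$ for a unit vector $v$ supported on a set $S$ of $m$ indices. Consider the slice on which the coordinates outside $S$ equal those of $x^*$. An analytic arc of zeros in this slice would be a singular self-motion, because its tangent lies in $\ker J_S$. Thus $x^*$ is an isolated zero in the slice.

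By the Łojasiewicz inequality [11], critical points of $f$ on the slice near $x^*$ have $f=0$. So $x^*$ is a strict local minimizer and an isolated critical point there. For small $t>0$, gradient descent on the slice from $x^*+tv$, with a small constant step size, therefore converges to $x^*$. Until it reaches $x^*$, it satisfies (3) and (4) strictly.

Remark 1 now gives capped runs with displacement at least $t/2$ and $\|r_0\|=O(t^2)$. Hence $\beta\le1/2$. □

For the converse, we let some variables overshoot, while slow descent in the others keeps (3) valid.

*Theorem 2: Let $\Gamma$ be a singular self-motion, and suppose that $J$ has rank $m$ and no zero column at some point of $\Gamma$. Then no point of $\Gamma$ is stable. Arbitrarily near each point of $\Gamma$ starts a capped run with $r_k\to0$ whose cluster points include an arc of $\Gamma$.*

*Proof:* By analyticity, the ranks of all column sets of $J(\Gamma(\tau))$ are constant outside a discrete set of exceptional parameters. Enlarge $I$ to a maximal set whose rank at nonexceptional parameters is less than $m$. That rank is $m-1$, and every column outside $I$ lies outside the span of $J_I$.

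Let $\Theta$ be a compact interval of nonexceptional parameters, and let $u(\tau)$ be a smooth unit normal to this span. For $i\notin I$, put $v^i=\operatorname{sign}(u^TJ_i)$, which is constant on $\Theta$. Choose $v^I(\tau)$ smoothly so that

$$Jv=\lambda u,\qquad \lambda=\sum_{i\notin I}|u^TJ_i|>0.$$

Define $X(\tau,y)=\Gamma(\tau)+yv(\tau)$. For fixed $K$ and small $y>0$, we have $r=\lambda yu+O(y^2)$ on the ball of radius $Ky^2$ about $X(\tau,y)$. On that ball,

$$\begin{aligned}&|g^i|\le C(K)y^2,\quad \partial_i^2f\ge c&&(i\in I),\\ &v^ig^i\ge cy&&(i\notin I),\end{aligned} \tag{9}$$

and $\|r\|\ge cy$. The constant $c$ is independent of $K$.

*Permitted steps.* At a point of the ball where no $g^i$ vanishes, consider a step $s$ that ends in the ball and satisfies

$$s^ig^i<0\quad(i\in I),\qquad s^i=-Gy^3v^i\quad(i\notin I). \tag{10}$$

Then $s=-Dg$ for a positive diagonal $D$. Also, $-g^Ts\ge cGy^4$ and $\|s\|\le2Ky^2$. Thus (3) holds if $G$ is large in terms of $K$, and (4) holds for small $y$.

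*One cycle.* Call $x$ *placed at* $(\tau,y)$ if it is within $y^2$ of $X(\tau,y)$, agrees with it outside $I$, and has no zero gradient entry. Let $\tau'\in\Theta$ satisfy $|\tau'-\tau|\le y^2$, and put

$$y'=y-2|I|Gy^3,\qquad X'=X(\tau',y').$$

We claim that $2|I|$ permitted steps lead from a point placed at $(\tau,y)$ to one placed at $(\tau',y')$. We require $2n^2Gy\le1$. Then $\|X'-X(\tau,y)\|\le Cy^2$ with $C$ independent of $K$ and $G$, and the part of each step outside $I$ has norm at most $y^2$.

Treat the indices $i\in I$ in turn. Suppose the current point is within $K_\nu y^2$ of $X(\tau,y)$, where $K_0=1$. Take two steps:

1) Move $x^i$ downhill by $M_\nu y^2$. By (9) and Lipschitz continuity of $g$, a constant $M_\nu$ that is large in terms of $K_\nu$ reverses the sign of $g^i$ and leaves $x^i$ beyond $X'^i$ in the direction of motion.
2) Move $x^i$ back to $X'^i$. This move is now downhill.

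In both steps, the other coordinates in $I$ move downhill by arbitrarily small amounts, and those outside $I$ follow (10). Since $\partial_jg^j>0$ for $j\in I$, an arbitrarily small perturbation within $I$ keeps all gradient entries nonzero.

Both new points lie within $K_{\nu+1}y^2$ of $X(\tau,y)$, where $K_{\nu+1}\ge K_\nu$ depends only on $K_\nu$. Choose $K=K_{|I|}$, then $G$, and finally the upper bound on $y$. This proves the claim.

*Iteration.* Repeating the cycle gives $y_{j+1}=y_j(1-2|I|Gy_j^2)$. Hence $y_j\to0$ and $\sum y_j^2=\infty$. The parameter $\tau$ can therefore traverse $\Theta$ infinitely often while $r_k\to0$. The run can start arbitrarily near any point of $\Gamma(\Theta)$.

Finally, given any parameter $\tau_0$, choose $\tau_1>\tau_0$ such that $(\tau_0,\tau_1]$ is nonexceptional and $\Gamma(\tau_1)\ne\Gamma(\tau_0)$. Taking $\Theta=[\tau,\tau_1]$ with $\tau\downarrow\tau_0$ proves the theorem. □

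Theorems 1 and 2 give the following criterion.

*Corollary 1: Let $m\ge2$ and let $\Omega$ be open. Suppose that, at every zero in $\Omega$, $J$ has rank $m$ and any $m-1$ columns are independent. The following are equivalent:*

1) *$\Omega$ contains no singular self-motion.*
2) *Every zero in $\Omega$ has a positive drift exponent.*
3) *Every zero in $\Omega$ is stable.*
4) *Every capped run with $r_k\to0$ and a cluster point in $\Omega$ converges.*

## IV. MODEL PROBLEMS AND APPLICATION

### A. LINEAR LEAST-SQUARES PROBLEMS

*Theorem 3: Let $r(x)=Ax-b$, where $A$ has rank $m$ and no zero column. If all minors of $A$ are nonzero, every infinite run, capped or not, converges and satisfies*

$$\|x_l-x_k\|\le C(A,\varsigma)\|r_k\|\qquad(l\ge k).$$

*If some minor vanishes, there is a capped run with $r_k\to0$ and $\|x_k\|\to\infty$.*

*Proof:* Suppose all minors are nonzero. Let $\sigma$ be the least singular value among the $m\times m$ submatrices. When $r_k\ne0$, the set

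$$S=\{i:|g_k^i|\le\sigma\|r_k\|/(2\sqrt m)\}$$

has at most $m-1$ elements. By (5), $\|s_k^{S^c}\|\le C\|r_k\|$. Since $\|As_k\|\le2\|r_k\|$ and $A_S$ is injective, $\|s_k\|\le C\|r_k\|$. A cap thus holds automatically, and the proof of Lemma 2 applies with $U=\mathbb R^n$.

If $r_k\to0$, this bound gives convergence. Otherwise $\|r_k\|$ is bounded below, and Lemma 1 applies at every index for all sufficiently small $R$. Since $f_k$ converges, the run is Cauchy.

If $m$ columns are dependent, a kernel vector supported on them generates a line of zeros that is a singular self-motion. All constants in the proof of Theorem 2 are then independent of $\tau$. We may take $\Theta=[0,\infty)$ and always set $\tau'=\tau+y^2$. □

The structured weak secant equation of [1] does not prevent this divergence. For linear residuals it reads $s_k^TB_{k+1}s_k=\|As_k\|^2$.

*Example 1:* Let $r(x)=(x^1+x^2,\,x^3)$ and $\varsigma<1/3$. For large $k$, put

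$$y_k=\sqrt{2/k},\qquad e_k=y_k-y_{k+1},\qquad h_k=\frac1k+\frac1{k+1}.$$

For any $p_k\in(0,1)$, the unit steps $s_k=-B_k^{-1}g_k$ with

$$B_k=\operatorname{diag}\Big(\frac1{kp_kh_k},\ \frac1{k(1-p_k)h_k},\ \frac{y_k}{e_k}\Big)$$

preserve $r_k=((-1)^k/k,\ y_k)$. All entries of $B_k$ exceed $1/2$. Condition (3) holds because $f_k-f_{k+1}\sim k^{-2}$ and $-g_k^Ts_k\sim3k^{-2}$.

Put $\chi_k=(p_{k+1}-p_k)^2/[p_{k+1}(1-p_{k+1})]$. The weak secant equation becomes

$$\frac{h_k^2(1+\chi_k)}{(k+1)h_{k+1}}+\frac{e_k^2y_{k+1}}{e_{k+1}}=h_k^2+e_k^2.$$

It prescribes values $\chi_k\to1/2$, so we may assume $\chi_k\ge1/3$. There is one solution $p_{k+1}$ in $(p_k,1)$ and one in $(0,p_k)$. Take the former for even $k$ and the latter for odd $k$.

After the first step, even $k$ satisfy $p_k<3/4$ and $p_{k+1}>1/4$. Together with $\chi_k\ge1/3$, these inequalities force $p_{k+1}-p_k\ge1/8$. Thus

$$x_{k+2}^1-x_k^1=p_{k+1}h_{k+1}-p_kh_k\ge\frac1{4k}-O(k^{-2}),$$

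and $x_k^1\to\infty$ although $r_k\to0$.

### B. APPLICATION IN MOTION CONTROL OF PLANAR MANIPULATORS

Identify the plane with $\mathbb C$. An arm with $n\ge2$ links of lengths $l_j>0$ has joints $P_1,\dots,P_n$ and tip $P_{n+1}$, where

$$P_1=0,\qquad P_{j+1}=P_j+l_je^{\mathrm i(\theta_1+\dots+\theta_j)}.$$

For a target $\delta$, put $x=(\theta_1,\dots,\theta_n)$ and $r(x)=P_{n+1}-\delta$. Column $j$ of $J$ is $\mathrm i(P_{n+1}-P_j)$.

*Theorem 4: Let $\delta\ne0$ and let $x^*$ be a zero.*

1) *The zero $x^*$ is stable if and only if $P_1,\dots,P_{n+1}$ are distinct. In that case it has a positive drift exponent.*
2) *A stable zero has exponent $1$ if and only if no two joints are collinear with $\delta$.*
3) *Let $n=3$. Suppose the four points are distinct and not all collinear, but two joints are collinear with $\delta$. Then the largest drift exponent is $1/2$.*

*Proof: Distinct points.* Assumption 1 holds, and the points stay distinct nearby. Consider a nearby singular self-motion with $I=\{i_1<\dots<i_q\}$. The point $P_{i_1}$ is fixed. Consecutive points of $P_{i_1},\dots,P_{i_q},\delta$ have fixed positive distances. Singularity places all of them on the line through $P_{i_1}$ and $\delta$.

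Only finitely many positions are possible, so these points are constant along the motion. The angles in $I$ are then constant too, a contradiction. Theorem 1 gives a positive exponent, and it gives statement 2) for these zeros.

*A joint at the target.* Suppose $P_j=\delta$ with $j\le n$. Then $2\le j\le n-1$. Change $\theta_{j-1}$ by a small $\varepsilon>0$ and $\theta_{j+1}$ by $\pm\varepsilon$. With stars denoting the original positions, the new vectors $P_j-\delta$ and $P_{n+1}-P_j$ are

$$z=(e^{\mathrm i\varepsilon}-1)(\delta-P_{j-1}^*),\qquad w_\pm=e^{\mathrm i\varepsilon}(e^{\pm\mathrm i\varepsilon}-1)(\delta-P_{j+1}^*).$$

Both are nonzero. Turning joint $j$ by $t$ gives

$$f=\text{const}-|z||w_\pm|\cos(t-t_\pm),\qquad t_\pm\in[-\pi,\pi].$$

Since $w_+/w_-=-e^{\mathrm i\varepsilon}$, one choice of sign has $|t_\pm|>3/2$. If $|t_\pm|=\pi$, also perturb $\theta_j$ slightly. Small gradient steps in $\theta_j$ alone then turn this joint by more than one radian. By Remark 1, $x^*$ is not stable.

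*Two coincident joints.* Suppose no joint is at $\delta$, and $P_a=P_b$ with $a<b\le n$. Increase $\theta_a$ by $\tau$ and decrease $\theta_b$ by $\tau$. This rotates the closed loop between the two joints and fixes the tip. Columns $a$ and $b$ remain equal, so this is a singular self-motion.

For small $\tau\ne0$, no column vanishes and $P_{a+1}$ is off the line through $P_a$ and $\delta$. Thus $J$ has rank $2$, and Theorem 2 applies. This completes 1) and 2).

*Three links.* Fix $\eta\le\eta_*$ so small that the minors that are nonzero at $x^*$ exceed $\eta$ in modulus on the ball of radius $\eta^2$ about $x^*$. By stability, capped runs starting near $x^*$ remain in this ball and in $U$.

For small $\rho$, Lemma 4 splits each residual level into a bounded number of intervals. On each interval $I\ne\{1,2,3\}$, since $J(x^*)$ has rank $2$. So one angle varies by $O(\rho)$. Freeze that angle along the polygon of iterates, and call the other two $\theta_a,\theta_b$, with $a<b$. We obtain a continuous motion of a two-link arm with fixed base $P_a$, link lengths bounded below, and tip within $O(\rho)$ of $\delta$.

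By the law of cosines, $\cos(\theta_b-\phi)$ varies by $O(\rho)$ for some constant $\phi$. Hence $\theta_b$ sweeps an interval of length $O(\sqrt\rho)$. Next, $P_4-P_a=e^{\mathrm i\theta_a}w(\theta_b)$, where $w$ is Lipschitz and $|w|$ is bounded below along the motion. So $\theta_a$ also varies by $O(\sqrt\rho)$.

Summing over levels gives exponent $1/2$, and Theorem 1 excludes larger exponents. □

*Corollary 2: For three unit links and $0<|\delta|<3$ with $|\delta|\ne1$, every capped run with sufficiently small initial residual satisfies (6) with $\beta=1/2$. For $n\ge4$ unit links, every target with $0<|\delta|\le n-2$ has a solution that is not stable.*

*Proof:* For three unit links, a coincidence forces $|\delta|\in\{0,1\}$, and full collinearity forces $|\delta|\in\{1,3\}$. Apply Theorem 4 and compactness of the torus of angles. For $n\ge4$, take $\theta_2=\pi$, so that $P_3=P_1$, and reach $\delta$ with the remaining links. □

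The arm in [1] has three unit links, and its path satisfies $1<|\delta|<3$. The first part of Corollary 2 therefore covers each of its targets.

## V. CONCLUSION

Under the rank conditions of Corollary 1, diagonal Armijo descent with capped steps is stable without eigenvalue safeguards exactly when there is no singular self-motion. For linear problems the criterion is the nonvanishing of all maximal minors, and for planar arms it is the absence of coincidences among the joints and the tip.

The positive results hold for every rule that produces positive diagonals. The negative results show that some sequence of diagonals drifts, and they do not assert this for the particular update of [1]. We have not determined the best exponent in general, or whether Assumption 1 can be removed from Theorem 1.
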